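# Online Regression with Adaptive Inputs using Burg Entropy: A Sharp Computational Threshold under the Noisy XOR Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of linear measurements of Gaussian vectors whose $d\times d$ covariance is unknown. Each vector is measured in $r$ stages, and the inputs of a stage may depend on earlier labels. Fix $r\ge2$, the number of inputs per stage, and a bound greater than one on the condition number. With unlimited computation, about $d$ trials suffice for every $r$. We give a polynomial-time algorithm, built from LogDet updates, with log-loss regret $\tilde O(\sqrt{d^{2^{r-2}}T})$ over $T$ trials. Under the noisy XOR assumption, and with $2^{2r-3}$ inputs per stage, the exponent of $d$ is optimal: every efficient learner has regret $\Omega(T/\ln^2T)$ at $T=d^{2^{r-2}-\epsilon}$. Thus each stage after the second squares the number of trials that an efficient learner needs. If learning parity with noise is hard, no polynomial number of trials suffices with $O(\log d)$ stages and condition number $d$, or with two stages and condition number $2^d$, when $d$ inputs per stage are allowed.

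## 1 Introduction

Many learning systems choose their next measurement after seeing the last one. We ask what this feedback costs when the unknown is a positive definite matrix.

Let $U$ be an unknown $d\times d$ matrix with $I/\kappa\preceq U\preceq I$. In trial $t=1,\dots,T$, a fresh hidden vector $\xi_t\sim\mathcal N(0,U)$ is drawn, and $r$ stages follow. In stage $j$, the learner receives a matrix $Z_{tj}$ with at most $m\le d$ columns, announces a density $q_{tj}$, and sees the label
$$y_{tj}=Z_{tj}^T\xi_t .$$
The columns within a trial are linearly independent. They may depend on everything observed so far, but they depend on $\xi_t$ only through the labels. The learner knows $d,r,m,\kappa$ and $T\ge3$.

We compare the learner with the predictor that knows $U$. That predictor uses the true conditional density $p_{tj}$ of the label, and we define
$$\mathrm{Regret}=\mathbb E\sum_{t,j}\ln\frac{p_{tj}(y_{tj})}{q_{tj}(y_{tj})}. \tag{1}$$

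When $r=m=1$, the squared label is a Mahalanobis distance $z^TUz$ multiplied by noise of mean one. This is a stochastic version of the rank-one regression problem of Jain, Kulis and Dhillon [10]. They regularized it with the matrix form of the Burg entropy, whose divergence is
$$D_{ld}(V,W)=\mathrm{tr}(VW^{-1}-I)-\ln\det(VW^{-1}).$$

For larger $r$, feedback looks harmless, because the rule that chooses the inputs cancels from the likelihood [14]. Statistical guarantees for covariance parameters fitted on adaptively chosen points are indeed available; see Wang [17]. The computational guarantees that we know of concern other settings. Zwiernik, Uhler and Richards [18] treat linear covariance models with many fully observed samples. Tsiamis and Pappas [15] compete with the Kalman filter of a time-invariant system, and Moghe et al. [12] estimate noise covariances under observability and excitation conditions.

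In this paper, we show that feedback has a computational price, and we determine its exponent. For fixed $r\ge2$, $m$ and $\kappa>1$, we prove the following.

- An inefficient learner has regret $\tilde O(\sqrt{dT})$ (Theorem 3).
- An efficient learner has regret $\tilde O(\sqrt{d^{2^{r-2}}T})$ (Theorem 2).
- Under the noisy XOR assumption, if $m\ge2^{2r-3}$, every efficient learner has regret $\Omega(T/\ln^2T)$ at $T=d^{2^{r-2}-\epsilon}$ (Theorem 4).

So for $r=2,3,4,5,\dots$, the average regret of the best efficient learner becomes polynomially small after about $d,d^2,d^4,d^8,\dots$ trials. In the lower bound the model is correctly specified, $U$ tends to the identity, and the input rule looks at neither $U$ nor the learner. Theorem 5 gives superpolynomial lower bounds, assuming parity with noise is hard, when the parameters grow with $d$.

To our knowledge, these are the first computational lower bounds caused by adaptive inputs in a correctly specified Gaussian linear model. Hardt and Ullman [8] proved hardness for a different kind of adaptivity, the reuse of a sample. Awasthi et al. [2] proved conditional optimality of LogDet regularization for online local learning.

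Section 2 gives a regression subroutine, and Section 3 builds the learner from it. Section 4 contains the lower bounds, and Section 5 describes applications.

## 2 The Quadratic Case

We first consider online square-loss regression against a quadratic form $v^TXv$, where $v$ is unknown and $\|v\|^2\le N$. Call an instance *admissible* if it is presented as
$$X=\sum_a c_af_af_a^T,\qquad \sum_a|c_a|\le B,\qquad \|f_a\|\le1,\qquad |f_a\cdot v|\le1 .$$
Labels lie in $[-B,B]$.

Algorithm 1 uses the matrix update of [10]. Instead of lowering the learning rate to stay positive definite, it projects before predicting. Bounds of the resulting type are known from online matrix prediction [7, 9, 13]; we prove the version that we need.

**Algorithm 1** Projected Burg Gradient

1. **Initialize:** Set $W=I$ and $\eta=\min\{1/2,\sqrt{N/T}\}/(12B^2)$.
2. **Projection:** Given $X$, take each $f_a$ in turn. If $w=f_a^TWf_a>2$, add $(\frac12-\frac1w)f_af_a^T$ to $W^{-1}$.
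3. **Prediction:** Output $\hat y=\mathrm{tr}((W-I)X)$.
4. **Update:** Given $y$, add $2\eta(\hat y-y)X$ to $W^{-1}$.

### 2.1 Regret Bound

Put $V=I+vv^T$. Let $W_t$ be the matrix at the start of round $t$.

**Lemma 1.** *On admissible instances, $W_t$ stays positive definite, $|\hat y_t|\le2B$, and*
$$\eta(\hat y_t-y_t)^2-\eta(v^TX_tv-y_t)^2\le D_{ld}(V,W_t)-D_{ld}(V,W_{t+1})+144\eta^2B^4 .$$

*Proof.* Adding $H$ to $W^{-1}$ lowers $D_{ld}(V,W)$ by
$$\ln\det(I+W^{1/2}HW^{1/2})-\mathrm{tr}(VH). \tag{2}$$
Since $f_a^TVf_a\le2$, a projection lowers it by at least $\ln(w/2)-1+2/w\ge0$. A projection sets $f_a^TWf_a$ to $2$ and decreases $W$. So after step 2 we have $f_a^TWf_a\le2$ for all $a$. It follows that $|\hat y|\le2B$ and that $M=W^{1/2}XW^{1/2}$ has trace norm at most $2B$.

Let $s=2\eta(\hat y-y)$. Then $\|sM\|_F\le12\eta B^2\le1/2$, so step 4 preserves positive definiteness. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the decrease (2) in that step is at least
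$$s\,\mathrm{tr}((W-V)X)-\|sM\|_F^2\ge2\eta(\hat y-y)(\hat y-v^TXv)-144\eta^2B^4 .$$
Convexity of the square loss completes the proof. □

**Theorem 1.** *On any sequence of at most $T$ admissible instances with labels in $[-B,B]$,*
$$\sum_t(\hat y_t-y_t)^2\le\sum_t(v^TX_tv-y_t)^2+24B^2\sqrt{NT}.$$

*Proof.* If $T\ge4N$, sum Lemma 1 and use $D_{ld}(V,I)\le\|v\|^2\le N$. Otherwise the left side is at most $9B^2T\le18B^2\sqrt{NT}$. □

The usual bound for Euclidean regularization has $\|vv^T\|_F^2=\|v\|^4$ in place of $\|v\|^2$. Using it below would double the exponent of $d$.

## 3 The Adaptive Case

We return to the problem of Section 1 and drop the index $t$ when discussing one trial. By Gram–Schmidt, we may take the columns within a trial to be orthonormal. This applies a known invertible affine map to each label and does not change (1).

Given the history, $y_j\sim\mathcal N(\mu_j,\Sigma_j)$. With $U_0=U$, Gaussian conditioning gives
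$$\begin{aligned}\Sigma_j&=Z_j^TU_{j-1}Z_j, & U_j&=U_{j-1}-U_{j-1}Z_j\Sigma_j^{-1}Z_j^TU_{j-1},\\ \mu_j&=\textstyle\sum_{i<j}Z_j^TU_{i-1}x_i, & x_i&=Z_i\Sigma_i^{-1}(y_i-\mu_i).\end{aligned}\tag{3}$$
Here $0\preceq U_j\preceq I$. Also $I/\kappa\preceq\Sigma_j\preceq I$, because $\Sigma_j$ is a Schur complement of a matrix with these bounds.

Let $\Gamma=\sum_j\|\Sigma_j^{-1/2}(y_j-\mu_j)\|^2$. This variable is stochastically dominated by $\chi^2_{\min(rm,d)}$. Stack the earlier stages into $Z_{<j}$ and $y_{<j}$, and put $G=Z_{<j}^TUZ_{<j}$. Then $\mu_j=Z_j^TUZ_{<j}G^{-1}y_{<j}$ and $\|Z_j^TUZ_{<j}G^{-1/2}\|\le1$. Hence
$$\max\{\|\mu_j\|^2,\|y_{<j}\|^2\}\le y_{<j}^TG^{-1}y_{<j}\le\min\{\Gamma,\kappa\|y_{<j}\|^2\}. \tag{4}$$

Finally, if $\Sigma$ and $\hat\Sigma$ lie between $I/\kappa$ and $I$, then
$$\mathrm{KL}\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\hat\mu,\hat\Sigma)\big)\le\kappa^2\big(\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|_F\big)^2. \tag{5}$$
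This follows from the formula for Gaussian relative entropy and the bound $D_{ld}(\Sigma,\hat\Sigma)\le\mathrm{tr}((\hat\Sigma^{-1}-\Sigma^{-1})(\Sigma-\hat\Sigma))$.

### 3.1 Polynomial Surrogates

The recursion (3) is rational in $U$. However, the only matrices that it inverts are ones that the learner has already had to predict. Substituting those predictions makes the recursion polynomial.

Given predictions $(\hat\mu_i,\hat\Sigma_i)$ for $i<j$, set $\tilde U_0=U$ and
$$\begin{aligned}\tilde U_i&=\tilde U_{i-1}-\tilde U_{i-1}Z_i\hat\Sigma_i^{-1}Z_i^T\tilde U_{i-1}, & \hat x_i&=Z_i\hat\Sigma_i^{-1}(y_i-\hat\mu_i),\\ \tilde\mu_j&=\textstyle\sum_{i<j}Z_j^T\tilde U_{i-1}\hat x_i, & \tilde Q_j&=Z_j^T\tilde U_{j-1}Z_j+\tilde\mu_j\tilde\mu_j^T.\end{aligned}$$
We call the entries of $\mu_j$ and $Q_j=\Sigma_j+\mu_j\mu_j^T$ the *moments* of stage $j$. The corresponding entries of $\tilde\mu_j$ and $\tilde Q_j$ are their *surrogates*.

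Assume $r\ge2$, since a trial can be padded with empty stages. Define
$$h=2^{r-2},\quad R^2=8(rm+\ln T),\quad \Lambda=4rm\kappa R^2,\quad B=4\Lambda^{2h+2}.$$
The comparison vector for Algorithm 1 will be
$$v=(1,\mathrm{vec}\,U)^{\otimes h},\qquad\|v\|^2\le N:=(d+1)^h .$$
Call stage $j$ *regular* if $\|y_{<j}\|\le R$. All earlier stages of that trial are then regular too, and $\|\mu_j\|\le\sqrt\kappa R$ by (4).

**Algorithm 2** Staged Burg Gradient

1. **Initialize:** Start one copy of Algorithm 1 for each stage $j$ and each of its at most $m+m^2$ moments.
2. **Prediction:** At an irregular stage, output $\mathcal N(0,I)$ and skip step 3. At a regular stage, give each copy the instance that represents its surrogate (Lemma 2), and collect the answers in $\mu'$ and $Q'$. Project $\mu'$ onto the ball of radius $\sqrt\kappa R$ to get $\hat\mu_j$. Project $Q'-\hat\mu_j\hat\mu_j^T$, in Frobenius norm, onto $\{\Sigma:I/\kappa\preceq\Sigma\preceq I\}$ to get $\hat\Sigma_j$. Output $\mathcal N(\hat\mu_j,\hat\Sigma_j)$.
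3. **Update:** Give each copy its entry of $y_j$ or $y_jy_j^T$, clipped to $[-B,B]$.

**Lemma 2.** *At a regular stage, each surrogate equals $v^TXv$ for an admissible $X$. The learner can construct $X$ without knowing $U$, in $d^{O(2^r)}$ operations.*

*Proof.* An *atom* is a quantity $z^TUz'$, where $z,z'$ are known vectors of norm at most one. An *expression* is an explicit linear combination of products of atoms. Its *weight* is the sum of the absolute values of its coefficients. Atoms lie in $[-1,1]$, so the weight bounds the absolute value of the expression.

We claim that $z^T\tilde U_iz'$ is an expression of degree at most $2^i$ and weight at most $\Lambda^{2^i-1}$. This holds for $i=0$. Write $Z_i\hat\Sigma_i^{-1}Z_i^T=\sum_{l\le m}\lambda_lw_lw_l^T$, with unit vectors $w_l$ and $0\le\lambda_l\le\kappa$. Then
$$z^T\tilde U_iz'=z^T\tilde U_{i-1}z'-\sum_l\lambda_l(z^T\tilde U_{i-1}w_l)(w_l^T\tilde U_{i-1}z').$$
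The degree doubles, and a weight bound $a\ge1$ becomes $a+m\kappa a^2\le\Lambda a^2$. This proves the claim. The same recursion bounds the number of terms by $(2m)^{2^i}$.

We have $\tilde\mu_1=0$ and $\sum_{i<j}\|\hat x_i\|\le2r\kappa^{3/2}R\le\Lambda^2$. So for $j\ge2$, the entries of $\tilde\mu_j$ have degree at most $2^{j-2}$ and weight at most $\Lambda^{2^{j-2}+1}$. Every surrogate therefore has degree at most $2h$ and weight at most $B/2$.

An atom is the inner product of $(1,\mathrm{vec}\,U)$ with $(0,\mathrm{vec}(zz'^T))$, and the constant $1$ is its inner product with $(1,0)$. Taking tensor products, any product of at most $h$ atoms equals $f\cdot v$ for a known $f$ with $\|f\|\le1$ and $|f\cdot v|\le1$. A product of at most $2h$ atoms is then
$$(f\cdot v)(g\cdot v)=\Big(\frac{f+g}2\cdot v\Big)^2-\Big(\frac{f-g}2\cdot v\Big)^2 .$$
Summing over the terms of the expression gives $X$. □

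### 3.2 Regret Bound

The surrogates are not exact, but their errors are controlled by the learner's errors at earlier stages. Write $e_j=\|\hat\mu_j-\mu_j\|+\|\hat\Sigma_j-\Sigma_j\|_F$. In the rest of Section 3, all constants hidden by $O(\cdot)$ are absolute.

**Lemma 3.** *At a regular stage $j$, each surrogate is within $\Lambda^{O(2^j)}\sum_{i<j}e_i$ of its moment.*

*Proof.* For $i<j$, let $\Delta_i=\|\tilde U_i-U_i\|$, $P=Z_i\Sigma_i^{-1}Z_i^T$ and $\hat P=Z_i\hat\Sigma_i^{-1}Z_i^T$. Then $\|\hat P\|\le\kappa$ and $\|\hat P-P\|\le\kappa^2e_i$. With $A=U_{i-1}$ and $\tilde A=\tilde U_{i-1}$,
$$\tilde A\hat P\tilde A-APA=(\tilde A-A)\hat P\tilde A+A\hat P(\tilde A-A)+A(\hat P-P)A .$$
We have $\|A\|\le1$, and $\|\tilde A\|\le\Lambda^{2^{i-1}-1}$ by the previous proof. Hence $\Delta_i\le\Lambda^{2^{i-1}}\Delta_{i-1}+\Lambda^2e_i$. Since $\Delta_0=0$, induction gives
$$\Delta_i\le\Lambda^{2^i}\sum_{l\le i}e_l .$$

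Next, $\|\hat x_i-x_i\|\le(2\kappa^{5/2}R+\kappa)e_i\le\Lambda^3e_i$, so
$$\|\tilde\mu_j-\mu_j\|\le\sum_{i<j}\big(\Lambda^2\Delta_{i-1}+\Lambda^3e_i\big).$$
Finally,
$$\|\tilde Q_j-Q_j\|\le\Delta_{j-1}+(\|\tilde\mu_j\|+\|\mu_j\|)\,\|\tilde\mu_j-\mu_j\|,$$
and $\|\tilde\mu_j\|+\|\mu_j\|\le\Lambda^{O(2^j)}$ by the weight bound and (4). □

**Theorem 2.** *Let $r\ge2$. For every $I/\kappa\preceq U\preceq I$ and every input rule, Algorithm 2 uses $d^{O(2^r)}$ operations per trial and satisfies*
$$\mathrm{Regret}\le(rm\kappa\ln T)^{O(2^r)}\sqrt{d^{\,2^{r-2}}\,T}.$$

*Proof.* Fix a copy of Algorithm 1 belonging to stage $j$, and consider the trials in which it is used. Let $\hat a$ be its prediction, $\tilde a$ its surrogate and $a$ its moment. Let $\bar a$ be the conditional mean of its clipped label. All four are determined before the label is revealed. Taking expectations in Theorem 1, the label variances cancel, and
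$$\mathbb E\sum_t(\hat a-\bar a)^2\le\mathbb E\sum_t(\tilde a-\bar a)^2+24B^2\sqrt{NT}.$$

Clipping occurs only if one of at most two coordinates of $y_j-\mu_j$ exceeds $R$ in absolute value. This has conditional probability at most $4e^{-R^2/2}\le1/T$. The unclipped label has conditional second moment $\Lambda^{O(1)}$. By Cauchy–Schwarz, $(a-\bar a)^2\le\Lambda^{O(1)}/T$. Therefore
$$\mathbb E\sum_t(\hat a-a)^2\le4\,\mathbb E\sum_t(\tilde a-a)^2+\Lambda^{O(2^r)}\sqrt{NT}. \tag{6}$$

Both projections in step 2 are onto convex sets that contain the true value. So $e_j$ is at most $\Lambda^{O(1)}$ times the largest error $|\hat a-a|$ at that stage. Let $E_j$ be the expected sum of $e_j^2$ over the trials in which stage $j$ is regular. Summing (6) over the copies and applying Lemma 3 gives, for an absolute constant $C$,
$$E_j\le\Lambda^{C2^j}\sum_{i<j}E_i+\Lambda^{C2^r}\sqrt{NT}.$$
Since $\sum_{j\le r}2^j\le2^{r+1}$, this recursion yields $\sum_jE_j\le\Lambda^{O(2^r)}\sqrt{NT}$. By (5), the same bound holds for the regret on regular stages.

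An irregular stage requires $\Gamma>R^2$, which has probability at most $2^{rm/2}e^{-R^2/4}\le T^{-2}$. By (4), its conditional regret is at most $(\Gamma+m\ln\kappa)/2$. Cauchy–Schwarz bounds the total contribution of these stages by $\Lambda^{O(1)}$. Substituting the values of $N$ and $\Lambda$ proves the regret bound.

The running time follows from Lemma 2, since each copy works in dimension $(d^2+1)^h$. □

### 3.3 Unlimited Computation

Standard mixture arguments show that the exponent in Theorem 2 has no statistical cause. Part (b) below uses the device of Ben-David, Pál and Shalev-Shwartz [4].

**Theorem 3.** *There are learners, not necessarily efficient, whose regret for every $I/\kappa\preceq U\preceq I$ and every input rule is at most (a) $d^2\ln(3\kappa dT)+1$, and (b) $(rm\kappa)^{O(1)}\sqrt{dT\ln T}$.*

*Proof.* On every sequence, the uniform Bayes mixture of $K$ predictors loses at most $\ln K$ more than the best of them.

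(a) Let $\delta=1/(\kappa dT)$. Mix the predictors given by a $\delta$-net of the possible covariances in operator norm, of size at most $(3/\delta)^{d^2}$. Let $Z$ and $y$ stack the inputs and labels of a trial. The product of the stage densities under a matrix $W$ is the $\mathcal N(0,Z^TWZ)$ density at $y$. For the net point $W$ nearest to $U$, each of $U,W$ is at most $1+\kappa\delta$ times the other. Its excess loss in a trial is thus at most $\kappa\delta(\Gamma+d)/2$, which has expectation at most $1/T$.

(b) Consider an auxiliary predictor that knows $U$ and keeps a matrix $A$, initially zero. It processes each new pair $z,z'$ of columns in a trial as follows. While $|z^T(A-U)z'|>\epsilon$, it adds $\pm\epsilon zz'^T$ to $A$, with the sign that reduces this error. It then records $z^TAz'$. Each correction lowers $\|A-U\|_F^2$ by at least $\epsilon^2$, so there are at most $d/\epsilon^2$ corrections in all.

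The recorded matrix is within $rm\epsilon$ of $Z_{\le j}^TUZ_{\le j}$ in Frobenius norm. The predictor projects it onto the matrices between $I/\kappa$ and $I$ and outputs the resulting conditional Gaussian. The errors in its covariance and mean are $O(\kappa^2rm\epsilon)$ and $O(\kappa^2rm\epsilon\|y_{<j}\|)$. By (4) and (5), its regret is at most $(rm\kappa)^{O(1)}\epsilon^2T$.

The positions and signs of the corrections determine its predictions without reference to $U$. Mix over all such lists, of which there are at most $(2Tr^2m^2+1)^{d/\epsilon^2}$, and take $\epsilon^2=\sqrt{d\ln T/T}$. □

## 4 Lower Bounds

Call a learner *efficient* if it runs in time polynomial in $d$ and $T$, including the time to evaluate $\ln q_{tj}(y_{tj})$ to within $1/T$. It may be randomized and may output any density. Real numbers are read to the precision requested, and we suppress rounding.

For $\theta\in\{\pm1\}^n$ and $S\subseteq[n]$, let $\chi_S=\prod_{i\in S}\theta_i$. A *parity problem* with bias $\gamma$ supplies $T$ samples $(S_t,b_t)$, with $b_t\in\{\pm1\}$. In the planted case, $\theta$ is uniform, the samples are independent given $\theta$, and $\mathbb E[b_t\mid\theta,S_t]=\gamma\chi_{S_t}$. In the null case, the $b_t$ are independent fair signs. The problem is *hard* if no polynomial-size circuit family distinguishes the two cases with advantage $1/2$ for infinitely many $n$.

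**Noisy XOR assumption.** *For every fixed even $k$ and $\epsilon>0$, there is a constant $\gamma\in(0,1)$ for which the problem is hard when the $S_t$ are uniform $k$-sets and $T\le n^{k/2-\epsilon}$.*

**LPN assumption.** *For some constant $\gamma\in(0,1)$ and every polynomial $T$, the problem is hard when the $S_t$ are uniform subsets of $[n]$.*

Both are standard conjectures; see [1, 3, 11] for the first and [5] for the second. For $k=2$ the first holds unconditionally, because the sets $S_t$ form a forest with high probability.

### 4.1 Multiplying Correlations by Feedback

Fix $\phi>0$ and let $\rho_j=1/\cosh(2^j\phi)$, so that $\rho_{j+1}=\rho_j^2/(2-\rho_j^2)$. A *block of type $i$* is a centered Gaussian pair with unit variances and correlation $\rho_0\theta_i$. Suppose that $\xi$ consists of independent blocks.

The next construction multiplies their signs while revealing none of them. It is modeled on entanglement swapping [16]. A measurement that joins two pairs leaves behind a conditional mean that would expose the signs. We use feedback to cancel this mean between two copies.

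**Lemma 4.** *Let $|S|=2^j$. There is a $j$-stage input rule, independent of $\theta$, that uses $2^j$ blocks of each type in $S$ and at most $4^j/2$ inputs per stage, with two properties.*

1. *Its labels are independent standard Gaussians.*
2. *The labels determine two linear forms $\alpha,\beta$ in $\xi$. Given the labels, $(\alpha,\beta)$ is a centered Gaussian pair with unit variances and correlation $\rho_j\chi_S$.*

*Proof.* For $j=0$, take a block. For the step from $j$ to $j+1$, split $S$ into halves $S'$ and $S''$. Run four copies of the rule in parallel on disjoint blocks, two for each half. This gives pairs $(\alpha_l',\beta_l')$ for $S'$ and $(\alpha_l'',\beta_l'')$ for $S''$, where $l=1,2$. Given the labels so far, the four pairs are independent.

In stage $j+1$, measure
$$s_l=(\beta_l'-\alpha_l'')/\sqrt2,\qquad l=1,2 .$$
These are independent standard Gaussians given the past. Given them as well, the vectors $w_l=(\alpha_l',\beta_l'')^T$ are independent Gaussians with
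$$\mathbb E\,w_l=\frac{\rho_js_l}{\sqrt2}\begin{pmatrix}\chi_{S'}\\-\chi_{S''}\end{pmatrix},\qquad \mathrm{Cov}\,w_l=\begin{pmatrix}1-\rho_j^2/2&\rho_j^2\chi_S/2\\ \rho_j^2\chi_S/2&1-\rho_j^2/2\end{pmatrix}.$$
Define
$$\begin{pmatrix}\alpha\\\beta\end{pmatrix}=\frac{s_2w_1-s_1w_2}{\sqrt{(s_1^2+s_2^2)(1-\rho_j^2/2)}} .$$
The means cancel for every $\theta$. The variances are one, and the correlation is $\rho_j^2\chi_S/(2-\rho_j^2)=\rho_{j+1}\chi_S$. The counts of blocks and inputs follow by induction. □

One more stage measures $(\alpha+\beta)/\sqrt2$, whose law is $\mathcal N(0,1+\rho_j\chi_S)$. The covariance of $\xi$ has condition number
$$\frac{1+\rho_0}{1-\rho_0}=\coth^2(\phi/2). \tag{7}$$
A known rescaling of $\xi$ and of the inputs makes its largest eigenvalue equal to one.

### 4.2 From Regret to a Test

Let $T\to\infty$ be polynomially bounded in $n$, and set $\rho=\gamma/(12\ln T)$. Given $\theta$ and $S_1,\dots,S_T$, define the *ideal law* of the labels as follows. All labels are independent, the last label of trial $t$ is $\mathcal N(0,1+\rho\chi_{S_t})$, and the others are standard Gaussians.

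An *encoding* consists of covariances $U_\theta$, of dimension polynomial in $n$, and a polynomial-time input rule. In trial $t$ the rule uses only $S_t$ and the labels of that trial, and its last stage has one input. We require the joint law of all labels to be within $o(1)$ of the ideal law in total variation, uniformly in $\theta$ and the sets.

**Lemma 5.** *Draw the $S_t$ as in a parity problem. Suppose that an efficient learner has regret at most $\rho^2T/4000$ on an encoding, for every $\theta$. Then a polynomial-time test for that problem has advantage at least $0.9-o(1)$.*

*Proof.* Let $f_\pm$ be the density of $\mathcal N(0,1\pm\rho)$. Put $f=(f_++f_-)/2$ and $\tau=(f_+-f_-)/(2f)$.

We first convert noisy bits to Gaussian labels with a rejection kernel, as in [6]. We have
$$|\tau(y)|\le\frac12\Big|\ln\frac{f_+(y)}{f_-(y)}\Big|=\frac12\Big|\frac{\rho y^2}{1-\rho^2}-\operatorname{artanh}\rho\Big|\le\rho\max\{1,y^2\}.$$
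So $|\tau|>\gamma$ requires $y^2>12\ln T$, which has probability at most $2T^{-4}$ under $f$. Let $\psi$ be $\tau/\gamma$ clipped to $[-1,1]$. Given a bit $b$, repeatedly draw $y\sim f$ and accept it with probability $(1+b\psi(y))/2$.

Since $\int f\tau=0$, the output density is within $O(T^{-4})$ of $f(1+b\tau/\gamma)$ in $L^1$. The average of the latter over $b$ is $f_{\chi_S}$ in the planted case and $f$ in the null case.

The test simulates the input rule and the learner. It generates the last label $y_t$ of trial $t$ from $b_t$, and draws all other labels as standard Gaussians. Let $q_t$ be the learner's density for $y_t$, and put $x=\rho^2T/400$, which tends to infinity. The test answers "planted" if
$$A=\sum_t\ln\frac{q_t(y_t)}{f(y_t)}\ge\frac{3x}2 .$$

*Null case.* Up to $o(1)$ in total variation, each $y_t$ has density $f$ given the past. Under that law $\mathbb E\,e^A\le1$, so $\Pr(A\ge x)=o(1)$.

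*Planted case.* The simulated, ideal and true laws are within $o(1)$ of each other. Let $p_t$ be the true conditional density of $y_t$, and let $f_t=f_{\chi_{S_t}}$. Write $A=A_1-A_2-A_3$, where
$$A_1=\sum_t\ln\frac{f_t(y_t)}{f(y_t)},\qquad A_2=\sum_t\ln\frac{f_t(y_t)}{p_t(y_t)},\qquad A_3=\sum_t\ln\frac{p_t(y_t)}{q_t(y_t)}.$$

The expectations of $\cos y$ under $f_+$ and $f_-$ differ by at least $e^{-1/2}\rho$. Hence $\mathrm{TV}(f_t,f)\ge0.15\rho$, and
$$\int\sqrt{f_tf}\le\sqrt{1-\mathrm{TV}(f_t,f)^2}\le e^{-\rho^2/100}.$$
Under the ideal law this gives $\mathbb E\,e^{-A_1/2}\le e^{-4x}$, so $\Pr(A_1\le4x)\le e^{-2x}$.

Under the true law, $\mathbb E\,e^{A_2}\le1$, so $\Pr(A_2\ge x)\le e^{-x}$. Every term of (1) has nonnegative expectation, so $\mathbb E A_3\le x/10$. The negative part of $A_3$ has expectation at most $\mathbb E\,e^{-A_3}\le1$. Markov's inequality gives $\Pr(A_3\ge x)\le0.1+1/x$.

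Thus $A\ge2x$ with probability at least $0.9-o(1)$. The gap between $x$ and $2x$ absorbs the error in evaluating $A$. □

**Theorem 4.** *Make the noisy XOR assumption. Fix $r\ge2$, $m\ge2^{2r-3}$, $\kappa>1$ and $\epsilon\in(0,1)$, and let $T=\lfloor d^{2^{r-2}-\epsilon}\rfloor$. For every efficient learner and all large $d$, there are a matrix $I/\kappa\preceq U\preceq I$ and an input rule with*
$$\mathrm{Regret}=\Omega(T/\ln^2T).$$
*The input rule runs in polynomial time and depends on neither $U$ nor the learner.*

*Proof.* Let $k=2^{r-1}$ and $n=\lfloor d/(2k)\rfloor$. Form $\xi$ from $k$ blocks of each of $n$ types, padded with independent standard coordinates. Choose $\phi$ so that $\cosh(k\phi)=1/\rho$. As $d\to\infty$ we have $\phi\to\infty$, so the condition number (7) tends to one.

In each trial, draw a uniform $k$-set and apply Lemma 4, followed by the final measurement. This uses $r$ stages with at most $k^2/2\le m$ inputs each, and the labels have exactly the ideal law. For large $d$ we have $T\le n^{k/2-\epsilon/2}$. By Lemma 5 and the assumption, some $\theta$ gives regret above $\rho^2T/4000$. □

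The next result lets the parameters grow. Part (b) shows that a single round of feedback is already hard if the covariance is ill-conditioned.

**Theorem 5.** *Make the LPN assumption. Fix an integer $a\ge1$, and let $T=d^a$, where $d=4n^2$ and $n$ is a large power of two. Allow $m=d$. Every efficient learner has worst-case regret $\Omega(T/\ln^2T)$ in each of the following cases:*

*(a) $r=\frac12\log_2d$ and $\kappa=d$;*

*(b) $r=2$ and $\kappa=2^d$.*

*In both cases, an inefficient learner has regret $O(d^3)$.*

*Proof.* The last statement is Theorem 3(a). By Lemma 5, it remains to give encodings. Append $n$ coordinates equal to $+1$ to $\theta$, and use them to pad each $S_t$ to size $k=n$. We use $k$ blocks of each of the $2n$ types, for a total dimension of $d$.

(a) Use Lemma 4 and the final measurement as before. This takes $\log_2k+1=r$ stages. For large $d$ we have $k\phi\ge4$, so (7) is at most $(1+k/2)^2\le d$.

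(b) Let $\delta=1/(kT)$. A block of type $i$ is now $(\alpha,\beta)$ with $\beta=\delta\theta_i\alpha+\delta^kg$, where $\alpha$ and $g$ are independent standard Gaussians. Its covariance has determinant $\delta^{2k}$ and trace at most $2$. Its condition number is therefore at most $4\delta^{-2k}\le2^d$.

A *chain* consists of one block $(\alpha_i,\beta_i)$ for each element of $S$, numbered $i=1,\dots,k$. In stage 1, measure $s_i=\alpha_{i+1}-\beta_i$ for all $i<k$, on $k$ disjoint chains. Given $\alpha_1$, the $g$'s and $s_{<i}$, the label $s_i$ is $\mathcal N(-\beta_i,1)$. So the relative entropy of $(\alpha_1,g,s)$ from a standard Gaussian vector is $\frac12\sum_{i<k}\mathbb E\beta_i^2\le k\delta^2$. Over all chains and trials it is at most $Tk^2\delta^2=1/T$. By Pinsker's inequality, we may treat all these variables as independent standard Gaussians, at a cost of $o(1)$ in total variation.

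Unrolling a chain gives
$$\delta^{-k}\beta_k=\chi_S\,\alpha_1+\nu g'+\ell_\theta(s).$$
Here $g'$ is a standard Gaussian combination of the $g$'s, $\nu^2=\sum_{i=0}^{k-1}\delta^{2i}\le2$, and $\ell_\theta$ is a linear function common to all chains.

Write $s^{(c)}\in\mathbb R^{k-1}$ for the labels of chain $c$. Choose a unit vector $u\in\mathbb R^k$ with $\sum_cu_cs^{(c)}=0$. Choose $\lambda\in(0,1]$ with $2\lambda/(1+\nu^2+\lambda^2)=\rho$. In stage 2, measure
$$\frac{\sum_cu_c\big(\delta^{-k}\beta_k^{(c)}+\lambda\alpha_1^{(c)}\big)}{\sqrt{1+\nu^2+\lambda^2}} .$$
The terms $\ell_\theta$ cancel. Given stage 1, this label is a centered Gaussian with variance
$$\frac{(\chi_S+\lambda)^2+\nu^2}{1+\nu^2+\lambda^2}=1+\rho\chi_S,$$
as the ideal law requires. □

## 5 Application: Learning a Metric from Interactive Data

Suppose that user $t$ gives item $x$ the score $\xi_t^Tx$. The variance across users of the score difference between $x$ and $x'$ is the Mahalanobis distance $(x-x')^TU(x-x')$. Predicting a new user's score differences is thus a form of online metric learning. Equivalently, $U$ is the unknown prior covariance shared by a sequence of linear regression tasks.

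Fix the number of questions per user and the condition number. If each user receives the questions in one or two batches, Theorem 2 needs about $d$ users. If follow-up questions are chosen over $r\ge2$ batches, it needs about $d^{2^{r-2}}$ users. With batches as large as in Theorem 4, and under the noisy XOR assumption, no efficient method that handles every questioning rule has a smaller exponent.

The protocol is also a Kalman filtering problem with known time-varying dynamics. The state is redrawn between trials with unknown covariance $U$, and the sensors are chosen in closed loop. Theorems 4 and 5 therefore apply to any filtering model that contains this case. They concern the worst input rule, and leave open whether a particular bandit or control policy produces hard data.

## 6 Conclusion

We have determined, under the noisy XOR assumption, how many trials an efficient learner needs to predict adaptively chosen measurements of a well-conditioned Gaussian. For fixed $r\ge2$ and a sufficiently large constant batch size, the threshold is $d^{2^{r-2}}$ up to $d^{o(1)}$ factors, while about $d$ trials suffice statistically. The upper and lower bounds come from the same fact: each stage of conditioning doubles the degree of the prediction as a polynomial in the covariance. LogDet regularization pays for only half of that degree, and the lower bound shows that this half must be paid.

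The optimal efficient regret far above the threshold remains open. So do the exponent for batches of size one and the exact dependence on the condition number.
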